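# A THREE-HALVES LAW FOR SURPLUS CONSENSUS WITH SPARSIFIED MESSAGES ON DIRECTED GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surplus consensus computes exact averages on directed graphs, and its sparsified version underlies recent private, communication-efficient algorithms. Sparsification is usually regarded as merely slowing it down. We show that it also changes which feedback gains are stable, and we determine by how much. On every independent and identically distributed network with mixing time $\tau$, gains up to order $\tau^{-3/2}$ give linear convergence, apart from logarithms and factors polynomial in the network size and the inverse self-weights. The exponent is optimal. We exhibit a three-node network on which every gain below an absolute constant converges under full communication. Once entries are withheld with probability $q>0$, every small gain above a constant times $q^{-1/2}\tau^{-3/2}$ diverges almost surely, although the expected state still converges. A periodic schedule is already unstable at gains of order $\tau^{-2}$, so the guarantee cannot follow from a worst-case analysis.

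**Key words.** Consensus, directed graphs, sparsification, gradient tracking, random matrix products

**AMS subject classifications.** 68W15, 93E15, 37H15

## 1. Introduction

Averaging with row-stochastic weights $A_t$ brings the nodes of a directed network to agreement, but generally not on the mean of their initial values. The surplus method of Cai and Ishii [2] repairs this. Each node records the changes of its state in a second variable, forwards this surplus with column-stochastic weights $B_t$, and feeds a fraction $\gamma$ of it back:

$$\mathbf x^{t+1}=A_t\mathbf x^t+\gamma\mathbf y^t,\qquad \mathbf y^{t+1}=(I-A_t)\mathbf x^t+(B_t-\gamma I)\mathbf y^t. \tag{1.1}$$

Ribero, Chen and Vikalo [1], building on [4], run (1.1) on each coordinate of a privatized vector and withhold each entry with probability $q$. They describe the effect of $q$ as a slowdown [1, Remark 2.12]. Their guarantee assumes that the sparsified graph is strongly connected over every window of a fixed length. With independently drawn masks this assumption fails almost surely, because a node eventually withholds an entry for a whole window.

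We ask: *does random sparsification change which gains are stable, and by how much?* Let $\tau$ be the mixing time of the random weights. Our contributions are the following.

- We prove linear convergence for gains up to order $\tau^{-3/2}$ on every i.i.d. network, with no symmetry, balance or window assumption.
- We prove a matching almost sure divergence theorem, including the dependence on $q$, on a network that is stable without sparsification.
- We show that a periodic schedule can force the gain down to order $\tau^{-2}$.

**Notation.** Vectors are bold, $\mathbf 1$ is the all-ones vector, and $\operatorname{osc}\mathbf x=\max_ix_i-\min_ix_i$. The norm $\|\cdot\|$ is Euclidean for vectors and the maximum absolute row sum for matrices. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

**1.1. Related work and significance.** For fixed graphs, [2] proves convergence when $\gamma<(20+8n)^{-n}(1-|\lambda_3|)^n$, where $\lambda_3$ is the third eigenvalue of the iteration at $\gamma=0$. A bound of this form is used in [1]. Randomized gossip versions converge for sufficiently small gains [2, 5]. The time-varying algorithm of [3] uses a nonlinear switching rule and differs from (1.1).

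After changing the sign of $\mathbf y$, (1.1) is the AB/push–pull method [6, 7] with step size $\gamma$ on the losses $\frac12(x-x_i^0)^2$. Our instability results therefore apply to that method. To our knowledge, the step sizes certified for gradient tracking on general time-varying networks are at best quadratic in the mixing rate [8, 9, 10]. Linear dependence is known for a fixed symmetric matrix [11]. For (1.1), we show that the correct exponent on random directed networks lies strictly between these two. Mean-square instability caused by link failures and delays was found for a different averaging scheme in [12].

The proofs borrow the quadratic comparison function of Touri and Nedić [13], the polygon method of Dmitriev and Dynkin [14], an inequality of Boyd and Doyle [15], and a discrete Skorokhod isometry [16]. The divergence proof reduces to a stochastic oscillator whose growth rate is classical [17, 18].

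**Organization.** Section 2 gives the model and the results, section 3 the proofs, and section 4 some open questions.

## 2. Surplus Consensus with Sparsified Messages

### 2.1. Preliminaries

**Sparsified networks.** We follow one coordinate of [1, Algorithm 2.1], in the linear form [1, (5.2)], with the gain applied in every round. Round $t$ has a directed graph on $n\ge2$ nodes with row-stochastic weights $W^t_{in}$ and column-stochastic weights $W^t_{out}$.

Each node sends its state entry with probability $p=1-q$, and likewise its surplus entry. These two decisions may be dependent. They are independent across nodes and rounds, and independent of the graphs. Row $i$ of $A_t$ is row $i$ of $W^t_{in}$, renormalized over $i$ and the neighbors that sent. Column $j$ of $B_t$ is that of $W_{out}^t$ if $j$ sent its surplus, and that of $I$ otherwise.

The privacy noise of [1] only changes $\mathbf x^0$, and we condition on it. The quantity $\bar x=\frac1n\mathbf 1^\top(\mathbf x^t+\mathbf y^t)$ is conserved. The error is $\mathbf e^t=(\mathbf x^t-\bar x\mathbf 1,\mathbf y^t)$.

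Our convergence results need only the following.

*Assumption 2.1.* The pairs $(A_t,B_t)$ are i.i.d., their diagonal entries are at least $a>0$, and $\bar A=\mathbb EA_t$ and $\bar B=\mathbb EB_t$ are irreducible. The matrices $A_t$ and $B_t$ may depend on each other.

**Network parameters.** Write $A_{t:s}=A_{t-1}\cdots A_s$, and similarly $B_{t:s}$. The Dobrushin coefficient $\delta(A)$ is the largest total variation distance between two rows of $A$. For $B$ we use columns. It is convex and submultiplicative, and

$$\operatorname{osc}(A\mathbf x)\le\delta(A)\operatorname{osc}\mathbf x,\qquad \|B\mathbf y\|_1\le|\mathbf 1^\top\mathbf y|+\delta(B)\|\mathbf y\|_1. \tag{2.1}$$

**Definition 2.2.** The *mixing time* $\tau$ is the least $t$ with $\mathbb E\delta(A_{t:0})\le\frac12$ and $\mathbb E\delta(B_{t:0})\le\frac12$. With $\boldsymbol\pi_A,\boldsymbol\pi_B$ the stationary probability vectors of $\bar A,\bar B$, put

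$$\chi=n\,\boldsymbol\pi_A^\top\boldsymbol\pi_B,\qquad v=\max_{i,j}\operatorname{Var}[A_t]_{ij},\qquad L=(n/a)^{3/2}\log(2n/a).$$

Under Assumption 2.1, $\tau$ is finite and $0<\chi\le n$.

### 2.2. Convergence guarantees

**Theorem 2.3.** *Suppose Assumption 2.1 holds and $\gamma>0$.*

*(a) If $\gamma\le c\min\{1/(L\tau^{3/2}),\ \chi/(n^2\tau)\}$, then $\mathbb E\|\mathbf e^t\|^2=O(e^{-\gamma\chi t/2})$.*

*(b) Part (a) remains true with $L\tau^{3/2}$ replaced by $n^7a^{-2}(\tau+\sqrt v\,\tau^{3/2})$.*

*(c) If*
$$\gamma\le\frac{c}{L\,\tau^{3/2}\log^4\!\big(L\tau(1+1/\chi)\big)},$$
*then $\mathbb E\|\mathbf e^t\|=O(e^{-\gamma\chi t/2})$.*

*Here $O(\cdot)$ refers to $t\to\infty$. In each case $\mathbf e^t\to0$ almost surely at a linear rate.*

Part (c) matters because $\chi$ can be exponentially small on directed graphs. If the positive entries of $\bar A$ are at least $w_{\min}$, then $\chi\ge w_{\min}^{n-1}$, so $\log(1/\chi)\le n\log(1/w_{\min})$.

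The main ingredient concerns products of the mixing matrices of [1, (2.4)]. Their lower-left block is

$$H_{t:s}=\sum_{r=s}^{t-1}B_{t:r+1}(I-A_r)A_{r:s}.$$

It measures the surplus created by disagreement. Pathwise it can grow linearly in $t-s$, but on a random network it grows only like a square root.

**Proposition 2.4.** *Suppose Assumption 2.1 holds. Let $\mathbf x$ be deterministic with $\operatorname{osc}\mathbf x\le1$, and put $\Xi_T=\|H_{T:0}\mathbf x\|_1$. For $T\ge1$ and $k\ge2$:*

*(i) $\|\Xi_T\|_{L^2}\le CL\sqrt T$;*

*(ii) $\|\Xi_T\|_{L^2}\le Cn^7a^{-2}(1+\sqrt{vT})$;*

*(iii) $\|\Xi_T\|_{L^k}\le CkL\sqrt T\log(2T)$.*

### 2.3. Divergence caused by sparsification

The network $\mathcal N_\varepsilon$ has a hub $0$ and leaves $1,2$. Both leaves always have a link to the hub. In round $t$ the hub has a link to one leaf $j_t$, chosen by a fair coin.

- In $W^t_{in}$, the hub gives weight $\frac13$ to each node, and leaf $j_t$ gives weight $2\varepsilon$ to the hub.
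- In $W^t_{out}$, the hub sends half of its surplus to $j_t$, and each leaf sends a fraction $\varepsilon$ to the hub.

All remaining weight is on the diagonal.

**Theorem 2.5.** *Fix $q\in[0,1)$ and the joint law of a node's two masks. There is $\gamma_0>0$ such that the following hold on $\mathcal N_\varepsilon$ whenever $0<\varepsilon,\gamma\le\gamma_0$.*

*(a) $\mathbb E\mathbf e^t\to0$. If $q=0$, then also $\mathbf e^t\to0$ in mean square and almost surely.*

*(b) If $q>0$ and $\gamma\ge100\sqrt{p/q}\;\varepsilon^{3/2}$, then for every $\mathbf e^0\ne0$, almost surely,*
$$\liminf_{t\to\infty}\frac1t\log\|\mathbf e^t\|\ge0.04\,(p^2q\gamma^2)^{1/3}.$$

The intuition is as follows. While the leaves disagree, missing entries make the hub's state fluctuate. The resulting surpluses would cancel over time, but they are delivered to different leaves. The surplus difference thus performs a random walk. After $T$ rounds it has changed the disagreement by a relative amount $\gamma\sqrt q\,T^{3/2}$, and mixing takes about $1/\varepsilon$ rounds to intervene.

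### 2.4. Sparsity–speed tradeoff

**Corollary 2.6.** *Fix $0<q\le\frac12$. Let $\gamma^*$ be the supremum of those $g$ for which every gain in $(0,g)$ gives almost sure convergence on $\mathcal N_\varepsilon$ from all initial states. For all sufficiently small $\varepsilon$,*
$$c\,q^{-1/2}\tau^{-3/2}\le\gamma^*\le C\,q^{-1/2}\tau^{-3/2}.$$
*The same holds for mean-square convergence. The best worst-case mean-square decay exponent over $\gamma\le\gamma_0$ also has order $q^{-1/2}\tau^{-3/2}$, whereas for $q=0$ it is at least $c/\tau$.*

**Proposition 2.7.** *In $\mathcal N_\varepsilon$, let $j_t$ alternate, and let exactly the hub and leaf $j_t$ send in round $t$. This schedule has mixing time $\Theta(1/\varepsilon)$. Whenever $C\varepsilon^2\le\gamma\le c$, the iteration (1.1) has an exponentially growing solution.*

## 3. Formal convergence and divergence proofs

### 3.1. The square-root bound

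**Lemma 3.1.** *Let $P_1,\dots,P_m$ be row-stochastic with diagonal entries at least $a$, and let $\mathbf f\in[0,1]^n$. Let $F=(P_m\cdots P_1\mathbf f)_i$, and let $F^{(r)}$ be the same expression with $P_r$ omitted. Then $\sum_r(F-F^{(r)})^2\le1/a$.*

*Proof.* Put $\mathbf f_r=P_r\cdots P_1\mathbf f$, and let $\boldsymbol\mu_r^\top$ be row $i$ of $P_m\cdots P_{r+1}$. Then $F-F^{(r)}=\boldsymbol\mu_r^\top(\mathbf f_r-\mathbf f_{r-1})$. Keeping only the diagonal term in the variance under each row of $P_r$ gives, entrywise,
$$P_r(\mathbf f_{r-1}^2)-\mathbf f_r^2\ge a(\mathbf f_r-\mathbf f_{r-1})^2 .$$
By Jensen's inequality, $a(F-F^{(r)})^2\le\boldsymbol\mu_{r-1}^\top\mathbf f_{r-1}^2-\boldsymbol\mu_r^\top\mathbf f_r^2$. The sum telescopes to at most $1$. ∎

**Lemma 3.2.** *Let $K_0=I$, $K_j=\bar A^j-\bar A^{j-1}$ and $\mathcal K=70n^4/a$. Then $\sum_{j\ge0}\|K_j\|\le\mathcal K$, and $\|K_j\|\le\min\{2/\sqrt{aj},\,\mathcal K/j\}$ for $j\ge1$.*

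*Proof.* The series $\sum_jK_jz^{-j}$ equals $(z-1)(zI-\bar A)^{-1}$. Since $\bar A$ is primitive, each entry is a rational function of degree at most $n$ with poles in the open unit disc. For such a function, the absolute sum of the coefficients is at most $2n+1$ times its maximum modulus on the unit circle [15]. The first claim therefore follows if every entry is at most $28n/a$ in modulus there.

Let $z=e^{\mathrm i\varphi}$, where by conjugation we may take $0<\varphi\le\pi$. Let $\mathbf f$ be a coordinate vector, $\mathbf u=(z-1)(zI-\bar A)^{-1}\mathbf f$, and $R=\max_i|u_i|$. We have $\|\bar A-aI\|=1-a$ and $|z-a|-(1-a)\ge a|z-1|^2/2$. Hence $R\le2/(a|z-1|)$, which settles the case $|z-1|\ge1/(14n)$.

In the other case, suppose $R>28n$. Let $h(\theta)=\max_i\operatorname{Re}(e^{-\mathrm i\theta}u_i)$. At a maximizing index, the identity $(\bar A-I)\mathbf u=(z-1)(\mathbf u-\mathbf f)$ gives
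$$-\sin(\varphi/2)\,h-\cos(\varphi/2)\,h'\le1 .$$
Thus $h'\ge-b$ almost everywhere, where $b=2+R|z-1|<R/(7n)$. By periodicity, $h\ge R-2\pi b\ge R/2$.

The circle splits into at most $n$ arcs, on each of which $h''=-h\le-R/2$. On an arc of length $l$ we therefore have $\int(h'+b)\ge Rl^2/4$. Summing over the arcs gives $2\pi b\ge\pi^2R/n$, a contradiction.

Finally, $\|K_j\|$ is nonincreasing for $j\ge1$, so $\|K_j\|\le\mathcal K/j$. Lemma 3.1 with all factors equal to $\bar A$ gives $|(K_j\mathbf f)_i|\le1/\sqrt{aj}$ for $\mathbf f\in[0,1]^n$, and hence $\|K_j\|\le2/\sqrt{aj}$. ∎

*Proof of Proposition 2.4.* Let $\mathbb E_r$ integrate out round $r$ alone, and let $\Delta_r=\mathrm{Id}-\mathbb E_r$. These are commuting orthogonal projections on $L^2$. Define
$$\|F\|_*^2=\mathbb EF^2+\sum_r\mathbb E(\Delta_rF)^2 .$$
We use three properties of this norm.

1. If $F,F'$ depend on disjoint sets of rounds, then $\|FF'\|_*\le\|F\|_*\|F'\|_*$. This follows by expansion.
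2. The Doob martingale differences of $F$ have squared $*$-norms summing to at most $\|F\|_*^2$, because the projections defining them commute with every $\Delta_r$.
3. If $\mathbb E_rU_r=0$ for each $r$, then $\mathbb E(\sum_rU_r)^2\le\sum_r\|U_r\|_*^2$. Indeed, $\mathbb EU_rU_{r'}=\mathbb E(\Delta_{r'}U_r)(\Delta_rU_{r'})$, and the arithmetic–geometric mean inequality applies.

Since $H_{T:0}\mathbf 1=0$, we may assume $\mathbf x\in[0,1]^n$. Fix $\mathbf f\in[0,1]^n$, and put $\mathbf g^s=A_{s:0}\mathbf x$ and $\mathbf h^s=B_{T:s}^\top\mathbf f$. Then
$$-\mathbf f^\top H_{T:0}\mathbf x=\sum_iF_i,\qquad F_i=\sum_{s<T}h_i^{s+1}(g_i^{s+1}-g_i^s).$$
We have $\mathbb E(\Delta_rF)^2\le\mathbb E(F-F')^2$ whenever $F'$ does not depend on round $r$. Lemma 3.1 therefore gives
$$\|g_i^s\|_*^2\le2/a,\qquad\|h_i^s\|_*^2\le2/a. \tag{3.1}$$

Let $\mathbf d^r=(A_r-\bar A)\mathbf g^r$. The martingale differences of $\mathbf g^s$ are $\bar A^{s-1-r}\mathbf d^r$ for $r<s$. Hence $\mathbf g^{s+1}-\mathbf g^s=K_{s+1}\mathbf x+\sum_{r\le s}K_{s-r}\mathbf d^r$, and
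$$F_i=\sum_{s<T}h_i^{s+1}(K_{s+1}\mathbf x)_i+\sum_{j\ge0}S_j,\qquad S_j=\sum_{r<T-j}h_i^{r+j+1}(K_j\mathbf d^r)_i .$$
The first sum has absolute value at most $\min\{4\sqrt{T/a},\mathcal K\}$. In the $r$-th term of $S_j$, the two factors depend on disjoint rounds, and $\mathbb E_r$ annihilates their product. Properties 1 and 3 yield
$$\mathbb ES_j^2\le\frac2a\sum_{r<T-j}\|(K_j\mathbf d^r)_i\|_*^2. \tag{3.2}$$

By property 2 and (3.1), for every index $l$,
$$\sum_{m,r\ge0,\ m+r<T}\|(\bar A^m\mathbf d^r)_l\|_*^2\le\sum_{s=1}^T\|g_l^s\|_*^2\le\frac{2T}a .$$
In particular, $\|S_0\|_{L^2}\le2\sqrt T/a$. For $J=1,2,4,\dots$ and $J\le j<2J$, write $K_j=K_J\bar A^{j-J}$. The Minkowski and Cauchy–Schwarz inequalities give
$$\sum_{J\le j<2J}\|S_j\|_{L^2}\le\sqrt J\,\|K_J\|\cdot\frac{2\sqrt T}a .$$
Splitting at $J=\mathcal K^2$, Lemma 3.2 shows that $\sum_J\sqrt J\|K_J\|\le Ca^{-1/2}\log\mathcal K$. Therefore
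$$\|F_i\|_{L^2}\le Ca^{-3/2}\log(2n/a)\sqrt T. \tag{3.3}$$
Alternatively, property 1 gives $\|d_l^r\|_*\le2n\sqrt{v/a}$. Then (3.2) yields
$$\|F_i\|_{L^2}\le\mathcal K\big(1+n\sqrt{8vT}/a\big). \tag{3.4}$$

A sign vector is a difference of two vectors in $[0,1]^n$. Average $\mathbb E(\mathbf f^\top H_{T:0}\mathbf x)^2$ over all sign vectors $\mathbf f$, and use $\|\cdot\|_1\le\sqrt n\|\cdot\|$. This bounds $\|\Xi_T\|_{L^2}$ by $2n^{3/2}$ times the right side of (3.3) or (3.4), proving (i) and (ii).

For (iii), the identity $H_{t:0}=H_{t:s}A_{s:0}+B_{t:s}H_{s:0}$ gives
$$\Xi_t\le\Xi_s+\|H_{t:s}\mathbf g^s\|_1. \tag{3.5}$$
Every interval $[0,t)$ is a union of dyadic blocks, at most one of each length. There are at most $T/2^j$ blocks of length $2^j$ in $[0,T)$. By (i), applied conditionally, the largest of their contributions to (3.5) has $L^2$ norm at most $CL\sqrt T$. Hence
$$\Big\|\max_{t\le T}\Xi_t\Big\|_{L^2}\le M:=CL\sqrt T\log(2T).$$

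Put $t_0=0$, and let $t_{j+1}$ be the first $t>t_j$ with $\|H_{t:t_j}\mathbf g^{t_j}\|_1>2M$. Given the past at $t_j$, the event $t_{j+1}\le t_j+T$ has probability at most $\frac14$. One round adds at most $n$ in (3.5). Consequently $\Pr(\Xi_T>j(2M+n))\le4^{-j}$, which proves (iii). ∎

### 3.2. Proof of Theorem 2.3

We may assume $\bar x=0$. Put $m=\frac1n\mathbf 1^\top\mathbf x$, so that $\mathbf 1^\top\mathbf y=-nm$. Define
$$\ell=\boldsymbol\pi_A^\top\mathbf x+\mathbf b^\top(\mathbf x+\mathbf y),\qquad\mathbf b^\top=\gamma\sum_{j\ge0}\boldsymbol\pi_A^\top(\bar B^j-\boldsymbol\pi_B\mathbf 1^\top).$$
Then $\|\mathbf b\|_\infty\le\gamma\sum_j\delta(\bar B^j)\le2\gamma\tau$, and $\mathbf b^\top(I-\bar B)=\gamma\boldsymbol\pi_A^\top(I-\boldsymbol\pi_B\mathbf 1^\top)$. Substitution in (1.1) gives the exact identity
$$\mathbb E[\ell_{t+1}\mid\mathbf x^t,\mathbf y^t]=\ell_t-\gamma\chi m_t. \tag{3.6}$$

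For an integer $k\ge2$, set
$$T=8k\tau,\qquad G=\frac{2^{-17}}{\gamma T},\qquad\theta=\frac n{256G},\qquad g=\gamma\chi T,$$
$$X=\operatorname{osc}\mathbf x,\qquad Y=\|\mathbf y\|_1,\qquad Z=X+\frac Y{256G}.$$

**Lemma 3.3.** *Suppose $G\ge2n$, and $\|\Xi_t\|_{L^k}\le G-1$ for all $t\le T$ and all vectors allowed in Proposition 2.4. Then, from any deterministic state with $\bar x=0$,*
$$\|Z_T\|_{L^k}\le\frac{Z_0}{50}+\theta|\ell_0|,\qquad\|\ell_T-\ell_0\|_{L^k}\le5Z_0+2\theta|\ell_0|,\qquad|\mathbb E\ell_T-(1-g)\ell_0|\le4gZ_0 .$$

*Proof.* The hypotheses give $\theta\le1/512$ and $g\le2^{-18}$. Since $\|\mathbf x\|_1\le nX+Y$, at every time
$$|\ell-m|\le X+2\gamma\tau(nX+2Y)\le2Z. \tag{3.7}$$
Variation of constants in (1.1) gives
$$\mathbf x^t=A_{t:0}\mathbf x^0+\gamma\sum_{s<t}A_{t:s+1}\mathbf y^s,$$
$$\mathbf y^t=H_{t:0}\mathbf x^0+B_{t:0}\mathbf y^0+\gamma\sum_{s<t}(H_{t:s+1}-B_{t:s+1})\mathbf y^s .$$
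The matrices multiplying $\mathbf y^s$ are independent of it, and $\operatorname{osc}\mathbf y\le\|\mathbf y\|_1$. So $Y^*=\max_{t\le T}\|Y_t\|_{L^k}$ satisfies $Y^*\le GX_0+Y_0+2^{-17}Y^*$. It follows that $Y^*\le512GZ_0$ and $\gamma TY^*\le Z_0/256$.

Both $\delta(A_{T:0})$ and $\delta(B_{T:0})$ lie in $[0,1]$ and have mean at most $2^{-8k}$. Their $L^k$ norms are thus at most $1/256$. Using (2.1), we obtain
$$\|X_T\|_{L^k}\le\frac{2Z_0}{256},\qquad\|Y_T\|_{L^k}\le2GZ_0+n|m_0|,\qquad\max_{t\le T}\|m_t-m_0\|_{L^k}\le2Z_0 .$$
Together with (3.7), these give the first two claims. They also give $|\mathbb Em_t-\ell_0|\le4Z_0$, so summing (3.6) gives the third. ∎

*Parts (a) and (b).* Take $k=2$. The hypotheses of Lemma 3.3 follow from Proposition 2.4(i) or (ii). By the lemma and convexity, $(\mathbb E\ell_T)^2\le(1-g)\ell_0^2+16gZ_0^2$. Also $\operatorname{Var}\ell_T\le50Z_0^2+8\theta^2\ell_0^2$. Therefore
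$$\mathbb E[\ell_T^2+104Z_T^2]\le(1-g+216\theta^2)\ell_0^2+52Z_0^2 .$$
Since $\theta=512n\gamma T$, the condition $\gamma\le c\chi/(n^2\tau)$ ensures $216\theta^2\le g/2$. Thus $\ell^2+104Z^2$ contracts in expectation by the factor $1-g/2$ every $T$ rounds.

*Part (c).* Take $k=\lceil\log_2(4/(\gamma\chi))\rceil$, so that $2^{-k}\le g/4$. By Proposition 2.4(iii), Lemma 3.3 applies once
$$\gamma L\tau^{3/2}k^{5/2}\log(16k\tau)$$
is below an absolute constant. Write $\Lambda=\log(L\tau(1+1/\chi))\ge1$ and $\gamma=c'/(L\tau^{3/2}\Lambda^4)$. The displayed quantity is at most $Cc'\Lambda^{-4}(\Lambda+\log(1/c'))^{7/2}$, which is small for all $c'\le c$.

Let $N=\max\{|\ell|,50Z\}$, and scale so that $N_0=1$ and $\ell_0\ge0$. By the lemma, $U=|\ell_T-\ell_0|+50Z_T$ satisfies $\|U\|_{L^k}\le\frac14$.

If $\ell_0\le\frac12$, then $\mathbb EN_T\le\frac12+\mathbb EU\le\frac34$. If $\ell_0>\frac12$, then $N_T=\ell_T$ on $\{U\le\frac12\}$, and always $N_T-\ell_T\le2U$. In that case
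$$\mathbb EN_T\le\mathbb E\ell_T+\mathbb E(2U)^k\le1-0.92g+2^{-k}\le1-g/2 .$$

In all three parts, $\max\{|\ell|,Z\}$ is a norm on the space of errors, and the error grows by a bounded factor within a window. Iterating gives the stated rates. Markov's inequality and the Borel–Cantelli lemma give almost sure linear convergence. ∎

### 3.3. The three-node network

**Parameters.** Let $q\le\frac12$ and let $\varepsilon$ be small. Then we may take $a=\frac13$, and $v\le2q+4\varepsilon^2$. Both stationary vectors are symmetric in the leaves and give the hub mass $O(\varepsilon)$, so $\chi\ge1$.

The leaves' diagonal entries in $A_{t:0}$ are at least $1-2\varepsilon t$, so $\tau\ge1/(8\varepsilon)$. Conversely, with probability bounded below, the hub's column of $A_{2:0}$ is entrywise at least $c\varepsilon$. The same holds for the hub's row of $B_{2:0}$. Each event bounds the corresponding Dobrushin coefficient by $1-c\varepsilon$. Hence $\tau=\Theta(1/\varepsilon)$. This argument also covers the schedule of Proposition 2.7.

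**Coordinates.** The error is an invertible linear function of
$$D=x_1-x_2,\quad V=y_1-y_2,\quad S=y_1+y_2,\quad u=x_0-\tfrac12(x_1+x_2),\quad w=y_0 .$$
Let $\xi_i$ and $\beta_i$ indicate that node $i$ sends its state and its surplus. Let $s=1$ if $j_t=1$, and $s=-1$ otherwise. Put
$$\alpha=\frac1{1+\xi_1+\xi_2},\qquad\kappa=\frac{\alpha(\xi_1-\xi_2)}2,\qquad\beta_\pm=\frac{\beta_1\pm\beta_2}2 .$$
Multiplication by $A_t$ moves leaf $j_t$ by $\phi=\varepsilon\xi_0(2u-sD)$ and the hub by $\psi=(\alpha-1)u+\kappa D$. One round of (1.1) is therefore

$$\begin{aligned}
D^+&=D+s\phi+\gamma V,\\
V^+&=(1-\gamma)V-s\phi+\tfrac12s\beta_0w-\varepsilon(\beta_+V+\beta_-S),\\
S^+&=(1-\gamma)S-\phi+\tfrac12\beta_0w-\varepsilon(\beta_+S+\beta_-V),\\
u^+&=u+\psi-\tfrac12\phi+\gamma(w-\tfrac12S),\\
w^+&=(1-\gamma-\tfrac12\beta_0)w-\psi+\varepsilon(\beta_+S+\beta_-V).
\end{aligned}\tag{3.8}$$

In the proof of Theorem 2.5, constants may depend on the law of the masks.

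*Proof of Theorem 2.5(a).* The mean of (3.8) is block diagonal, with a block $J_1$ on $(D,V)$ and a block $J_2$ on $(S,u,w)$. The matrix
$$J_1=\begin{pmatrix}1-p\varepsilon&\gamma\\p\varepsilon&1-\gamma-p\varepsilon\end{pmatrix}$$
is positive with column sums $1$ and $1-p\varepsilon$, so it is stable. Its powers have entries in $[0,1]$. Their sum $(I-J_1)^{-1}$ has entries at most $(\gamma+p\varepsilon)/(p\varepsilon)^2$.

At $\gamma=\varepsilon=0$, the eigenvalues of $J_2$ are $1$, $\mathbb E\alpha$ and $1-p/2$. The first has left eigenvector $(1,1,1)$ and right eigenvector $(1,0,0)$, and it remains $1$ whenever $\gamma=0$. Analytic perturbation shows that it equals
$$1-\tfrac32\gamma\,(1+O(\gamma+\varepsilon)), \tag{3.9}$$
with a right eigenvector whose $u$ and $w$ entries are $O(\gamma+\varepsilon)$. Thus $J_2$ is stable and $\mathbb E\mathbf e^t\to0$.

Now let $q=0$. Theorem 2.3(a) covers $\gamma<\varepsilon^2$, so assume $\gamma\ge\varepsilon^2$. The squared entries in the $u$ and $w$ rows of $J_2^t$ then sum over $t$ to $O(1+(\gamma+\varepsilon)^2/\gamma)=O(1)$.

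System (3.8) equals its mean plus martingale differences. These have size $O(|u|+|w|)$ in the first block and $O(\varepsilon|D|)$ in the second. For $\mathcal D=\sum_{t\le T}\mathbb ED_t^2$ and $\mathcal W=\sum_{t\le T}\mathbb E(u_t^2+w_t^2)$, orthogonality gives
$$\mathcal D\le C'+C(\gamma+\varepsilon)\varepsilon^{-2}\mathcal W,\qquad\mathcal W\le C'+C\varepsilon^2\mathcal D,$$
where $C'$ may depend on $\gamma,\varepsilon,\mathbf e^0$ but not on $T$. For small $\gamma+\varepsilon$, both sums stay bounded. Since both blocks are stable, $\sum_t\mathbb E\|\mathbf e^t\|^2<\infty$. ∎

*Proof of Theorem 2.5(b).* We use three published facts.

- **(F1)** [19] Consider i.i.d. matrices $J$ from a finite set of invertible matrices. For a stationary measure $\nu$ of the induced chain on the unit sphere, put $\lambda(\nu)=\int\mathbb E\log\|J\mathbf z\|\,d\nu$. From any nonzero vector, the lower exponential growth rate is almost surely at least $\inf_\nu\lambda(\nu)$.
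- **(F2)** [20, Theorem 4.9.17] Let $\mathcal L$ generate a diffusion driven by smooth vector fields on a sphere. A probability measure with $\int\mathcal Lf\,d\nu=0$ for all smooth $f$ is stationary.
- **(F3)** [17, 18] From any fixed nonzero point, the solution of $dD=P\,dt$, $dP=\sigma D\,dW$ with $\sigma>0$ almost surely has exponential growth rate $\lambda_*\sigma^{2/3}$, where $\lambda_*=6^{1/3}\sqrt\pi/(2\Gamma(1/6))>0.289$.

*Step 1: rescaling.* Put
$$\eta=\gamma^{1/3},\quad\mu=\varepsilon/\eta^2,\quad\vartheta=\frac\varepsilon{\gamma+\varepsilon},\quad P=\eta V,\quad R=(\gamma+\varepsilon)S .$$
The hypothesis on $\gamma$ says that $p\mu\le10^{-4/3}(p^2q)^{1/3}$. Also $\mu(1-\vartheta)\le\eta$. With $\boldsymbol\zeta=(D,P,R)$ and $\boldsymbol\omega=(\boldsymbol\zeta,u,w)$, system (3.8) becomes

$$\begin{aligned}
D^+&=D+\eta^2(P-\mu\xi_0D+2\mu\xi_0su),\\
P^+&=P+\eta(\tfrac12s\beta_0w-\vartheta\beta_-R)-\eta^2\mu\beta_+P+O(\eta^3\|\boldsymbol\omega\|),\\
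R^+&=R+\eta^2\mu\big(\tfrac12\beta_0w-(1-\vartheta+\vartheta\beta_+)R\big)+O(\eta^3\|\boldsymbol\omega\|),
\end{aligned}\tag{3.10}$$

together with, up to errors $O(\eta\|\boldsymbol\omega\|)$,

$$u^+=\alpha u+\kappa D-\tfrac12(1-\vartheta)R,\qquad w^+=(1-\tfrac12\beta_0)w+(1-\alpha)u-\kappa D+\vartheta\beta_+R. \tag{3.11}$$

In the coordinates $\mathbf z=(\boldsymbol\zeta,\hat u,\hat w)=(\boldsymbol\zeta,\eta u,\eta w)$, the one-step matrix is $J=J^0+O(\eta)$. Here $J^0$ fixes $D$ and $R$ and acts by
$$P^+=P+\tfrac12s\beta_0\hat w,\qquad\hat u^+=\alpha\hat u,\qquad\hat w^+=(1-\tfrac12\beta_0)\hat w+(1-\alpha)\hat u .$$
For small $\eta$, these matrices and their inverses are uniformly bounded.

*Step 2: a moment bound.* Let $r=|\hat u|+|\hat w|$ and $\rho=\min\{r/\|\boldsymbol\zeta\|,\frac12\}$. We claim that every stationary measure $\nu$ satisfies
$$\|\rho\|_{L^3(\nu)}\le C\eta. \tag{3.12}$$

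First run the dynamics of $J^0$. We have $r^+\le r-\frac12\beta_0|\hat w|$, so $\|\boldsymbol\zeta_t-\boldsymbol\zeta_0\|\le r_0$ for all $t$. Call a round *full* if $\xi_1=\xi_2=\beta_0=1$. Two consecutive full rounds multiply $r$ by at most $\frac23$. Hence $\|r_m\|_{L^3}\le c_mr_0$, where $c_m\to0$ geometrically.

If $\rho_0<\frac12$, then $\|\boldsymbol\zeta_m\|\ge\frac12\|\boldsymbol\zeta_0\|$, so $\|\rho_m\|_{L^3}\le2c_m\rho_0$.

Suppose instead that $\rho_0=\frac12$. The first two rounds are full with probability $p^6$, and then one of them changes $P$ by at least $r_0/8$. Given the masks, the increments of $P$ have fixed sizes and independent fair signs. Thus $|P_m|\ge r_0/8$ with probability at least $p^6/2$. For large $m$, it follows that $\rho_m\le\frac14$ with probability at least $p^6/4$.

So for one fixed $m$, we have $\|\rho_m\|_{L^3}\le(1-c)\rho_0$ from every state. The function $\rho$ is Lipschitz on the sphere, so replacing $J^0$ by $J$ changes $\rho_m$ by $O(\eta)$. Stationarity now gives $\|\rho\|_{L^3(\nu)}\le(1-c)\|\rho\|_{L^3(\nu)}+C\eta$, proving (3.12).

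*Step 3: averaging.* Suppose no $\gamma_0$ works. By (F1), there are admissible parameters with $\eta\to0$ and stationary measures $\nu_\eta$ such that
$$\lambda(\nu_\eta)<0.04\,(p^2q)^{1/3}\eta^2. \tag{3.13}$$
By (3.12), the set $\{\rho>\frac14\}$ has mass $O(\eta^3)$, and on its complement $\boldsymbol\omega/\|\boldsymbol\zeta\|$ has bounded third moment. Pass to a subsequence along which $\mu$, $\vartheta$ and this restricted law converge. The law converges together with its second moments. Call its limit $\nu$, and keep the names $\mu,\vartheta$ for the other limits. Then $\mu(1-\vartheta)=0$.

The measure $\nu$ is stationary for the chain that fixes $\boldsymbol\zeta$ and applies (3.11). The linear part of (3.11) contracts geometrically, by Step 2. Hence, given $\boldsymbol\zeta$, the pair $(u,w)$ has the unique stationary law of (3.11). That law is given by an $L^2$-convergent series linear in $(D,R)$. The expectations in the rest of this step refer to it.

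Adding the two equations in (3.11) gives
$$\tfrac p2\,\mathbb Ew=\big(p\vartheta-\tfrac12(1-\vartheta)\big)R. \tag{3.14}$$
The averaged drift coefficient of $R$ in (3.10) is therefore $-\frac32\mu(1-\vartheta)R=0$. The averaged variance coefficient of $P$ is
$$\tfrac p4\,\mathbb Ew^2+\tfrac12pq\,\vartheta^2R^2=\sigma_1^2D^2+\sigma_2^2R^2 .$$
There is no cross term, because exchanging the leaves negates $\kappa$ and fixes $\alpha,\beta_0,\beta_+$. The same symmetry gives $\mathbb Ew^2\ge D^2\,\mathbb E\kappa^2=pqD^2/8$, so
$$\sigma_1^2\ge p^2q/32 .$$
Moreover $\sigma_2>0$. This is immediate if $\vartheta>0$, and it follows from (3.14) if $\vartheta=0$.

*Step 4: the limiting diffusion.* Let $\mathcal L$ be the generator of
$$dD=(P-p\mu D)\,dt,\qquad dP=-p\mu P\,dt+\sigma_1D\,dW_1+\sigma_2R\,dW_2,\qquad dR=0, \tag{3.15}$$
with independent Brownian motions $W_1,W_2$. Let $f$ be smooth on $\mathbb R^3\setminus\{0\}$, with $f(t\boldsymbol\zeta)=f(\boldsymbol\zeta)+\log t$ for $t>0$. Set $\tilde f(\mathbf z)=f(\boldsymbol\zeta)$ where $\rho<\frac12$, and $\tilde f(\mathbf z)=\log\|\mathbf z\|$ elsewhere. Then $\tilde f-\log\|\cdot\|$ is bounded and scale invariant, so stationarity gives
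$$\lambda(\nu_\eta)=\int\mathbb E[\tilde f(J\mathbf z)-\tilde f(\mathbf z)]\,d\nu_\eta .$$

The set $\{\rho>\frac14\}$ contributes $O(\eta^3)$. On its complement, normalize $\|\boldsymbol\zeta\|=1$. For small $\eta$ we have $\rho^+<\frac12$ and $\|\boldsymbol\zeta^+-\boldsymbol\zeta\|\le\frac12$. Expand $f$ to second order using (3.10). The term of order $\eta$ has mean zero, and the remainder is $O(\eta^3\|\boldsymbol\omega\|^3)$. By Step 3,
$$\lambda(\nu_\eta)/\eta^2\longrightarrow\int\mathcal Lf\,d\nu. \tag{3.16}$$

The left side does not depend on $f$. Subtracting two choices of $f$ and applying (F2) shows that the $\boldsymbol\zeta$-marginal of $\nu$ is stationary for the angular part of (3.15). Start (3.15) from this marginal. By Itô's formula and the ergodic theorem, $t^{-1}\log\|\boldsymbol\zeta_t\|$ converges almost surely, and the mean of its limit is the right side of (3.16).

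*Step 5: growth.* We show that this limit is almost surely at least $\lambda_0=\lambda_*\sigma_1^{2/3}-p\mu$. If $R=0$, this is (F3) applied to $e^{p\mu t}(D,P)$.

If $R\ne0$, the noise field $\sigma_2R\,\partial_P$ and its bracket with the drift span the plane. By Hörmander's theorem, $(D,P)$ has a density at time $1$. Fix the noise after time $1$. The values at time $1$ from which $(D,P)$ has upper growth rate below $\lambda_0$ form an affine subspace, possibly empty. Differences of solutions solve the equation with $R=0$, so by (F3) this subspace is almost surely proper. It is therefore hit with probability zero.

Consequently
$$\lim\frac{\lambda(\nu_\eta)}{\eta^2}\ge\lambda_0\ge\big(0.289\cdot32^{-1/3}-10^{-4/3}\big)(p^2q)^{1/3}>0.044\,(p^2q)^{1/3},$$
which contradicts (3.13). ∎

*Proof of Corollary 2.6.* With the parameters computed above, Theorem 2.3(b) gives convergence for $\gamma\le c/(\tau+\sqrt q\,\tau^{3/2})$, with mean-square exponent at least $\gamma/2$. For fixed $q>0$ and small $\varepsilon$, the second term in the denominator dominates. Theorem 2.5(b) excludes all gains between $Cq^{-1/2}\tau^{-3/2}$ and $\gamma_0$. For smaller gains, (3.9) and $\mathbb E\|\mathbf e^t\|^2\ge\|\mathbb E\mathbf e^t\|^2$ bound the worst-case decay exponent by $C\gamma$. ∎

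*Proof of Proposition 2.7.* Here $\xi_0=\beta_0=1$, $\alpha=\beta_+=\frac12$, $\kappa=s/4$ and $\beta_-=s/2$, with $s$ alternating. In the variables $(D,V,sS,su,sw)$, system (3.8) has a constant matrix $J$. Consider the polynomial $\Pi(\gamma,\varepsilon)=\det(I-J)$.

At $\gamma=0$, the matrix is block triangular, with blocks on $(D,su)$ and $(V,sS,sw)$. Each block has eigenvalue $1$ at $\varepsilon=0$, so $\Pi(0,\varepsilon)=O(\varepsilon^2)$.

At $\varepsilon=0$, the block of $I-J$ on $(sS,su,sw)$ has determinant $\frac92+O(\gamma)$. Solving its fixed-point equations gives $sw=(\frac29+O(\gamma))D$. The Schur complement thus has determinant $-\gamma/9+O(\gamma^2)$. Hence
$$\Pi(\gamma,\varepsilon)=-\gamma/2+O(\gamma^2+\gamma\varepsilon+\varepsilon^2),$$
which is negative for $C\varepsilon^2\le\gamma\le c$. The characteristic polynomial of $J$ then has a real root greater than $1$. ∎

## 4. Conclusion

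Random sparsification can destabilize surplus consensus while its expected state continues to converge. On i.i.d. directed networks, the worst-case admissible gain scales as $\tau^{-3/2}$, up to the factors stated in Theorem 2.3. This lies strictly between the order $\tau^{-1}$ guaranteed for fixed weights and the order $\tau^{-2}$ that a periodic schedule can force.

We do not claim that the powers of $n$ and $a$ are optimal. Our divergent example uses small nonuniform weights, and we have not analyzed its gains above $\gamma_0$. It remains open whether the same exponent holds when the gain is applied only once per window, and whether it holds for push–pull with general strongly convex losses.

## REFERENCES

[1] M. Ribero, Y. Chen, and H. Vikalo, *Differentially private consensus and optimization on communication constrained directed graphs*, manuscript.

[2] K. Cai and H. Ishii, *Average consensus on general strongly connected digraphs*, Automatica, 48 (2012), pp. 2750–2761.

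[3] K. Cai and H. Ishii, *Average consensus on arbitrary strongly connected digraphs with time-varying topologies*, IEEE Trans. Automat. Control, 59 (2014), pp. 1066–1071.

[4] Y. Chen, A. Hashemi, and H. Vikalo, *Communication-efficient algorithms for decentralized optimization over directed graphs*, arXiv:2005.13189, 2020.

[5] S. Wu and M. G. Rabbat, *Broadcast gossip algorithms for consensus on strongly connected digraphs*, IEEE Trans. Signal Process., 61 (2013).

[6] R. Xin and U. A. Khan, *A linear algorithm for optimization over directed graphs with geometric convergence*, IEEE Control Syst. Lett., 2 (2018).

[7] S. Pu, W. Shi, J. Xu, and A. Nedić, *Push–pull gradient methods for distributed optimization in networks*, IEEE Trans. Automat. Control, 66 (2021).

[8] A. Nedić, A. Olshevsky, and W. Shi, *Achieving geometric convergence for distributed optimization over time-varying graphs*, SIAM J. Optim., 27 (2017), pp. 2597–2633.

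[9] F. Saadatniaki, R. Xin, and U. A. Khan, *Decentralized optimization over time-varying directed graphs with row and column-stochastic matrices*, IEEE Trans. Automat. Control, 65 (2020).

[10] A. Nedić, D. T. A. Nguyen, and D. T. Nguyen, *AB/Push-Pull method for distributed optimization in time-varying directed networks*, preprint, 2022.

[11] A. Koloskova, T. Lin, and S. U. Stich, *An improved analysis of gradient tracking for decentralized machine learning*, in NeurIPS, 2021.

[12] J. Wang and N. Elia, *Distributed averaging under constraints on information exchange: emergence of Lévy flights*, IEEE Trans. Automat. Control, 57 (2012).

[13] B. Touri and A. Nedić, *Product of random stochastic matrices*, IEEE Trans. Automat. Control, 59 (2014).

[14] N. Dmitriev and E. Dynkin, *On characteristic roots of stochastic matrices*, Izv. Akad. Nauk SSSR Ser. Mat., 10 (1946).

[15] S. Boyd and J. Doyle, *Comparison of peak and RMS gains for discrete-time systems*, Systems Control Lett., 9 (1987), pp. 1–6.

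[16] L. Decreusefond and H. Halconruy, *Malliavin and Dirichlet structures for independent random variables*, Stochastic Process. Appl., 129 (2019).

[17] M. A. Pinsky and V. Wihstutz, *Lyapunov exponents of nilpotent Itô systems*, Stochastics, 25 (1988), pp. 43–57.

[18] B. Derrida and E. Gardner, *Lyapounov exponent of the one dimensional Anderson model: weak disorder expansions*, J. Physique, 45 (1984), pp. 1283–1295.

[19] H. Furstenberg and Y. Kifer, *Random matrix products and measures on projective spaces*, Israel J. Math., 46 (1983), pp. 12–32.

[20] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*, Wiley, 1986.
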